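\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of Convergence and Near Optimality\\ of Finite Memory Q-Learning for POMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kara and Y\"uksel proved that Q-learning, run on a sliding window of the observations and actions of a POMDP, converges almost surely, and that the loss of the learned policy is bounded by a discounted sum of filter stability errors. We give a short proof of both statements, under the same hypotheses and with the same constant. The proof follows one sequence, the temporal differences of the limit Q function. Their averages vanish, and this gives convergence through an inequality $\ell\le\beta\ell$ for the upper limit of the error. Their discounted sum telescopes, and this gives the performance bound. No auxiliary iterations, stochastic approximation theory or belief-MDP are needed. Beyond elementary facts, we use only L\'evy's zero-one law and Birkhoff's ergodic theorem.
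\end{abstract}

\section{Introduction}

A simple way to learn a controller for a partially observed Markov decision process (POMDP) is to run Q-learning with the last few observations and actions in the role of the state. This window is not a controlled Markov chain, so the classical convergence theorem does not apply. Kara and Y\"uksel \cite[Theorem 4.1]{KY23} showed that the iterates converge nevertheless, identified the limit, and bounded the loss of the resulting policy in terms of filter stability. This paper gives a simpler proof of their theorem.

\medskip\noindent{\bf On proofs of convergence.}
For finite models and a window of one observation, convergence goes back to \cite{SJJ}. The proof in \cite{KY23}, which builds on \cite{JJS}, writes the error as a sum of three auxiliary iterations. One is treated by means of an enlarged Markov chain. The sum of the other two is shown to decrease above a threshold, to reach the threshold, and to stay below it. The shortest proof known to us is the later version of this argument in \cite[Theorem 2.1]{KY24}, where convergence of the empirical costs and transitions is a hypothesis. Related results, with other learning rates and under other ergodicity conditions, have been obtained by stochastic approximation methods \cite{CSBD,SGM,K26}.

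\medskip\noindent{\bf On proofs of near optimality.}
In \cite{KY23}, the POMDP is first reduced to an MDP whose state consists of a predictor and a window. Two recursive comparisons of Bellman equations follow, one for the optimal cost and one for the cost of the learned policy. The refinement \cite{DKY} and the recent extension \cite{LK} proceed in the same way.

\medskip\noindent{\bf On the origin of the ideas used here.}
Our sequence $D_t$ is the term $r_t^*$ of \cite{KY23}, where it is also observed that the learning rates average it. Comparing Q-learning with targets frozen at the fixed point is the method of Szepesv\'ari and Littman \cite{SL}. Unrolling the iteration underlies the action-replay proof of Watkins and Dayan \cite{WD}, and its exposition in \cite{RA} contains a relative of our inequality \eqref{key}. Taking upper limits in a perturbed contraction is a standard device. Our telescoping step is the argument of Xie and Jiang \cite[Theorem 2]{XJ} (see also \cite{KL}), applied to histories. The zero-one law for Harris chains is classical \cite[Section 17.1]{MT}. We prove each of these steps in the form needed. Our contribution is to show that they suffice for the whole theorem.

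\medskip\noindent{\bf Contributions.}
\begin{itemize}
\item[(i)] In Section \ref{s:approx}, we obtain the performance bound from one telescoping sum on the original probability space. This replaces the belief-MDP reduction and both recursive comparisons, and it does not require an optimal policy to exist.
\item[(ii)] In Section \ref{s:q}, we write the whole iterate as an average and take an upper limit. This replaces the three auxiliary iterations and the threshold argument.
\item[(iii)] In Appendix \ref{a:erg}, we derive the required ergodic averages from Harris recurrence of the hidden state alone. The same argument shows that every window-action pair has positive frequency, which is used without proof in \cite{KY23}.
\end{itemize}
Section \ref{s:ex} contains two examples that clarify the statement of the theorem. They are not used in the proof.

\section{Partially Observed Model and Finite Window Variables}

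Let the state space $\X$ be a Borel subset of $\mathbb{R}^m$, and let the observation space $\Y$ and the action space $\U$ be finite. Write $H_t=(Y_{[0,t]},U_{[0,t-1]})$ for the history. Under a prior $\mu$ and a policy $\gamma=(\gamma_t)$, we have $X_0\sim\mu$ and, conditionally on all earlier variables,
\[
Y_t\sim O(\cdot|X_t),\qquad U_t\sim\gamma_t(\cdot|H_t),\qquad X_{t+1}\sim\T(\cdot|X_t,U_t).
\]
The resulting law and expectation are $P_\mu^\gamma$ and $E_\mu^\gamma$. The discount factor is $\beta\in(0,1)$, and the cost $c:\X\times\U\to\mathbb{R}$ is measurable and bounded (see Remark \ref{r:ext} for unbounded costs). We use the norm $\|\nu-\nu'\|_{TV}=\sup_{\|f\|_\infty\le1}|\int f\,d\nu-\int f\,d\nu'|$.

Fix $N\ge0$. For $t\ge N$, the \emph{window} is $I_t=(Y_{[t-N,t]},U_{[t-N,t-1]})$, so that $I_N=H_N$. Given a prior $\nu$ and a window $I=(y_{[0,N]},u_{[0,N-1]})$, let $P^\nu(\cdot|I)$ be the normalization of the measure
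\begin{equation}\label{unnorm}
B\mapsto\int \one_B(x_N)\,\nu(dx_0)O(y_0|x_0)\prod_{k=1}^N\T(dx_k|x_{k-1},u_{k-1})O(y_k|x_k),
\end{equation}
chosen arbitrarily if this measure is zero. The probability $P_\nu^\gamma(X_N\in B,I_N=I,U_N=u)$ equals \eqref{unnorm} times a product of action probabilities that does not involve $B$. Hence, for every policy,
\begin{equation}\label{bayes}
P_\nu^\gamma(X_N\in\cdot\mid I_N=I,U_N=u)=P^\nu(\cdot|I)
\end{equation}
whenever the conditioning event has positive probability.

The \emph{filter} $\pi_t$ is the conditional law of $X_t$ given $H_t$, or equivalently given $(H_t,U_t)$. By the same computation, it is a function of $H_t$ that does not depend on the policy. Moreover $\pi_{t+N}=P^{\pi_t^-}(\cdot|I_{t+N})$, where the \emph{predictor} $\pi_t^-$ is the conditional law of $X_t$ given $(Y_{[0,t-1]},U_{[0,t-1]})$.

\section{The Finite Window Approximation and its Performance}\label{s:approx}

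\subsection{The approximate model and its temporal differences}

Fix a probability measure $\pi^*$ on $\X$ and put $b_I=P^{\pi^*}(\cdot|I)$. Let $p(\cdot|x,I,u)$ be the law of the next window when the current state, window and action are $x,I,u$. That is, one draws $x'\sim\T(\cdot|x,u)$ and $y\sim O(\cdot|x')$, appends $(u,y)$ to $I$, and deletes the oldest observation and action. The approximate model of \cite{KY23} is the finite MDP with cost and transitions
\[
C^*(I,u)=\int c(x,u)\,b_I(dx),\qquad P^*(I'|I,u)=\int p(I'|x,I,u)\,b_I(dx).
\]
Its Q function is the solution of
\begin{equation}\label{fixed}
Q^*(I,u)=C^*(I,u)+\beta\sum_{I'}P^*(I'|I,u)V^*(I'),\qquad V^*(I)=\min_vQ^*(I,v).
\end{equation}
The right side is a $\beta$-contraction in the maximum norm. So the solution exists, is unique, and is bounded by $K:=\|c\|_\infty/(1-\beta)$.

Define
\[
g(x,I,u)=c(x,u)+\beta\sum_{I'}p(I'|x,I,u)V^*(I').
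\]
Then $\|g\|_\infty\le\|c\|_\infty+\beta K=K$, and \eqref{fixed} says that $Q^*(I,u)=\int g(x,I,u)\,b_I(dx)$. Therefore, under every prior and policy, the \emph{temporal differences}
\[
D_t=c(X_t,U_t)+\beta V^*(I_{t+1})-Q^*(I_t,U_t),\qquad t\ge N,
\]
satisfy
\begin{equation}\label{td}
E[D_t\mid X_t,H_t,U_t]=g(X_t,I_t,U_t)-\int g(x,I_t,U_t)\,b_{I_t}(dx).
\end{equation}
Both parts of the main theorem come from this identity. Given the window, under stationary exploration, $X_t$ has law $b_{I_t}$, so $D_t$ has mean zero. Given the history, under any policy, $X_t$ has law $\pi_t$, so the mean of $D_t$ is controlled by $\pi_t-b_{I_t}$.

\subsection{Loss of the greedy policy in terms of the filter error}

The filter stability term of \cite{KY23} is
\[
L_t=\sup_\gamma E_\mu^\gamma[e_t],\qquad
e_t=\|\pi_{t+N}-b_{I_{t+N}}\|_{TV}=\|P^{\pi_t^-}(\cdot|I_{t+N})-P^{\pi^*}(\cdot|I_{t+N})\|_{TV}.
\]
Allowing randomized policies does not change the supremum, since over a finite horizon they are mixtures of deterministic ones.

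As in \cite{KY23}, costs are counted from time $N$, when the first window is complete. Fix any rule for the first $N$ actions. For policies $\gamma$ that begin with this rule, and for values $I$ of $I_N$ with positive probability, put
\[
J(I,\gamma)=E_\mu^\gamma\Big[\sum_{t\ge0}\beta^tc(X_{t+N},U_{t+N})\Bigm|I_N=I\Big],\qquad
R(I,\gamma)=E_\mu^\gamma\Big[\sum_{t\ge0}\beta^te_t\Bigm|I_N=I\Big],
\]
and $J^*(I)=\inf_\gamma J(I,\gamma)$. Such a policy is \emph{greedy} if its actions satisfy $Q^*(I_t,U_t)=V^*(I_t)$ for all $t\ge N$.

\begin{theorem}\label{t:loss}
Let $\gamma^N$ be greedy. For all $\gamma$ and $I$ as above,
\begin{equation}\label{cond}
J(I,\gamma^N)-J(I,\gamma)\le\frac{\|c\|_\infty}{1-\beta}\big(R(I,\gamma^N)+R(I,\gamma)\big).
\end{equation}
Consequently,
\begin{equation}\label{loss}
E\big[J(I_N,\gamma^N)-J^*(I_N)\big]\le\frac{2\|c\|_\infty}{1-\beta}\sum_{t=0}^\infty\beta^tL_t.
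\end{equation}
\end{theorem}

We prove this in Appendix \ref{a:loss}.

\section{Convergence of the Finite Window Q Iterations}\label{s:q}

During learning, actions are drawn as $U_t\sim\sigma(\cdot|Y_t)$ for a fixed kernel $\sigma$. This covers the independent random actions used in \cite{KY23} and the observation-dependent variant suggested there. The hidden state is then a Markov chain with kernel $\sum_{y,u}O(y|x)\sigma(u|y)\T(\cdot|x,u)$.

For a window-action pair $z=(I,u)$, let
\[
S_t(z)=\{k:N\le k<t,\ (I_k,U_k)=z\},\qquad n_t(z)=1+|S_t(z)|.
\]
The algorithm starts from an arbitrary table $Q_N$. At time $t\ge N$ it changes only the entry $z=(I_t,U_t)$, by
\begin{equation}\label{alg}
Q_{t+1}(z)=(1-\alpha_t)Q_t(z)+\alpha_t\big(c(X_t,U_t)+\beta V_t(I_{t+1})\big),\qquad V_t(I)=\min_vQ_t(I,v).
\end{equation}

\begin{assumption}\label{as}\leavevmode
\begin{enumerate}
\item The learning rate is $\alpha_t=1/n_{t+1}(I_t,U_t)$.
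\item Under $\sigma$, the chain $(X_t)$ is positive Harris recurrent. That is, it has an invariant probability measure $\pi^*$ and, from every initial state, it almost surely visits each set of positive $\pi^*$-measure infinitely often.
\item Almost surely, $n_t(z)\to\infty$ for every pair $z$.
\end{enumerate}
\end{assumption}

This is \cite[Assumption 4.1]{KY23}, with recurrence required only for the exploration policy actually used. From now on, the approximate model is built from the invariant measure $\pi^*$.

\begin{theorem}[Kara and Y\"uksel]\label{t:main}
Let Assumption \ref{as} hold.
\begin{itemize}
\item[i.] The iterates \eqref{alg} converge almost surely to the solution $Q^*$ of \eqref{fixed}.
\item[ii.] Every policy $\gamma^N$ that is greedy for this limit from time $N$ on satisfies \eqref{loss}.
\end{itemize}
\end{theorem}

\begin{proof}
At a visit to $z$, the update \eqref{alg} reads
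\[
n_{t+1}(z)Q_{t+1}(z)=n_t(z)Q_t(z)+c(X_t,U_t)+\beta V_t(I_{t+1}).
\]
Summing over the visits and subtracting $n_t(z)Q^*(z)$ gives
\begin{equation}\label{avg}
n_t(z)(Q_t-Q^*)(z)=(Q_N-Q^*)(z)+\sum_{k\in S_t(z)}D_k+\beta\sum_{k\in S_t(z)}(V_k-V^*)(I_{k+1}).
\end{equation}
By Lemma \ref{l:erg} in Appendix \ref{a:erg}, almost surely the first sum is $o(n_t(z))$ for every $z$. Fix such a path, on which also every $n_t(z)\to\infty$, and let $d_t=\|Q_t-Q^*\|_\infty$. Since $\|V_k-V^*\|_\infty\le d_k$, there are numbers $\varepsilon_t\to0$ with
\begin{equation}\label{key}
d_t\le\varepsilon_t+\beta\max_z\frac1{n_t(z)}\sum_{k\in S_t(z)}d_k,\qquad t\ge N.
\end{equation}
By induction, $d_t\le\sup_s\varepsilon_s/(1-\beta)$, so $\ell=\limsup_td_t$ is finite. Because $n_t(z)\to\infty$, each average in \eqref{key} has upper limit at most $\ell$. Hence $\ell\le\beta\ell$, and $\ell=0$. This proves (i). Part (ii) is then Theorem \ref{t:loss}.
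\end{proof}

\begin{remark}\label{r:read}
The bound in \cite[Theorem 4.1]{KY23} is printed with a conditioning on the first window. What is proved there (see Appendix C of the arXiv version) is the bound averaged over that window, which is \eqref{loss}. For an individual window, \eqref{cond} is available. With the unconditional $L_t$ on the right, the bound for an individual window is false, by Example \ref{e:cond}. Also, \cite{KY23} writes the costs in terms of $\pi_N^-$, that is, before $Y_N$ is seen. This leaves the expectation in \eqref{loss} unchanged, because a policy may branch on $Y_N$.
\end{remark}

\begin{remark}\label{r:ext}
Part (i) needs only that each $c(\cdot,u)$ be $\pi^*$-integrable. Indeed, the number $q>0$ in Appendix \ref{a:erg} satisfies $q\,b_I\le\pi^*$ by \eqref{bayes}. So $Q^*$ is well defined and $D_N$ is integrable under the stationary law, which is all that the proof uses. If the rate at the $k$th visit is $1/k$ instead of $1/(k+1)$, then \eqref{avg} holds with $|S_t(z)|$ in place of $n_t(z)$ and without the initial term. The argument then applies once every pair has been visited.
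\end{remark}

\section{On the Scope of the Theorem}\label{s:ex}

In both examples $N=1$, $\U=\{0,1\}$, and the actions do not affect the state. The first shows that the average over $I_N$ in \eqref{loss} is necessary.

\begin{example}\label{e:cond}
Let $B_{-1},B_0,B_1,\dots$ be independent with values in $\{0,1,2\}$. Each has law $\rho=(\frac12,\frac14,\frac14)$, except that $B_0$ has law $(0,\epsilon,1-\epsilon)$. Put
\[
X_t=(B_{t-1},B_t),\qquad Y_t=\one_{\{B_t\ne2\}},\qquad c(X_t,u)=\one_{\{B_{t-1}\ne u\}}.
\]
Under uniform exploration, Assumption \ref{as} holds with $\pi^*=\rho\otimes\rho$. The measures $\pi_t$ and $b_{I_t}$ differ only when $t=1$ and $Y_0=1$. In that case they give $B_0$ the laws $(0,1,0)$ and $(\frac23,\frac13,0)$. Thus $L_0=4\epsilon/3$ and $L_t=0$ for $t\ge1$, so the right side of \eqref{loss} tends to zero with $\epsilon$. A greedy policy minimizes $C^*$ here, so on $\{Y_0=1\}$ it plays $U_1=0$ although $B_0=1$. Its conditional loss on this event is $1$ for every $\epsilon$.
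\end{example}

The assumption in \cite{KY23} also mentions exploration policies with finite memory, although the proof there treats independent actions. The second example shows that such policies can change the limit.

\begin{example}
Let the $B_t$ be independent fair bits, and put $X_t=(B_{t-2},B_{t-1},B_t)$, $Y_t=B_t$ and $c(X_t,u)=B_{t-2}$. For $t\ge1$, let $U_t$ be $Y_{t-1}$, flipped independently with probability $\frac14$. The state is positive Harris recurrent with uniform $\pi^*$, and every pair is visited infinitely often. We have $C^*\equiv\frac12$, so $Q^*$ is constant and $D_t=B_{t-2}-\frac12$. However, the window contains $U_{t-1}$, a noisy copy of $B_{t-2}$. The average of $D_t$ over the visits to any pair therefore tends to $\frac14$ or $-\frac14$, and \eqref{avg} rules out $Q_t\to Q^*$.
\end{example}

\section{Concluding Remarks}

The same two arguments give two later results. First, the passage from \eqref{avg} to $\ell=0$ is deterministic. It applies to any sequence of states, actions and costs in which each of finitely many pairs is visited infinitely often and has convergent empirical mean costs and transition frequencies. This is \cite[Theorem 2.1]{KY24}. Second, total variation enters only in \eqref{bias} below. If $g$ is $\kappa$-Lipschitz in $x$, that line holds with $\kappa$ in place of $K$ and with the Wasserstein distance in the definition of $e_t$. This yields \cite[Theorem 2]{DKY}.

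Like the theorem itself, our convergence proof is specific to averaging learning rates. It does not cover the general rates treated by stochastic approximation methods.

\appendix

\section{Proof that the Temporal Differences Average to Zero}\label{a:erg}

An event determined by a sequence $(W_0,W_1,\dots)$ is \emph{invariant} if deleting the first term does not affect whether it occurs. We use two textbook theorems \cite{Dur}.
\begin{itemize}
\item \emph{L\'evy's zero-one law.} If $(\G_t)$ is a filtration and $A\in\sigma(\bigcup_t\G_t)$, then $P(A|\G_t)\to\one_A$ almost surely.
\item \emph{Birkhoff's theorem.} If $(W_t)$ is stationary and every invariant event has probability $0$ or $1$, then $\frac1t\sum_{k<t}f(W_k,W_{k+1},\dots)\to E f(W_0,W_1,\dots)$ almost surely for every integrable $f$.
\end{itemize}

\begin{lemma}\label{l:erg}
Under Assumption \ref{as}, for every pair $z$, $\ \frac1{n_t(z)}\sum_{k\in S_t(z)}D_k\to0$ almost surely.
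\end{lemma}

\begin{proof}
Let $W_t=(X_t,Y_t,U_t)$, and let $P_\nu$ be the law of $(W_t)$ under exploration with $X_0\sim\nu$. We first show that an invariant event $A$ has probability $1$ for all $\nu$, or probability $0$ for all $\nu$.

Put $h(x)=P_{\delta_x}(A)$, and let $\G_t$ be generated by $W_0,\dots,W_{t-1},X_t$. Given $\G_t$, the sequence $(W_t,W_{t+1},\dots)$ has law $P_{\delta_{X_t}}$. So, for every $\nu$,
\[
h(X_t)=P_\nu(A|\G_t)\to\one_A\qquad P_\nu\text{-almost surely}.
\]
One of the sets $\{h\ge\frac12\}$ and $\{h<\frac12\}$ has positive $\pi^*$-measure and is therefore visited infinitely often. In the first case $P_\nu(A)=1$ for all $\nu$, and in the second $P_\nu(A)=0$ for all $\nu$.

The event that $z$ is visited infinitely often is invariant and has probability one under $P_\mu$. It thus has probability one under the stationary law $P_{\pi^*}$, which forces $q:=P_{\pi^*}((I_N,U_N)=z)>0$. By \eqref{bayes} and \eqref{td}, $E_{\pi^*}[D_N\mid(I_N,U_N)=z]=0$. Birkhoff's theorem now gives, $P_{\pi^*}$-almost surely,
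\[
\frac{n_t(z)}t\to q,\qquad\frac1t\sum_{k\in S_t(z)}D_k\to0.
\]
The event that both limits hold is invariant, so it also has probability one under $P_\mu$. Dividing the second limit by the first proves the lemma.
\end{proof}

\section{Proof of Theorem \ref{t:loss}}\label{a:loss}

\begin{proof}
Fix a policy $\gamma$ and a time $t\ge N$. Given $(H_t,U_t)$, the state $X_t$ has law $\pi_t$, so \eqref{td} gives
\begin{equation}\label{bias}
\big|E_\mu^\gamma[D_t\mid H_t,U_t]\big|=\Big|\int g(x,I_t,U_t)\,(\pi_t-b_{I_t})(dx)\Big|\le Ke_{t-N}.
\end{equation}
Since $Q^*(I_t,U_t)\ge V^*(I_t)$, we have $c(X_t,U_t)\ge V^*(I_t)-\beta V^*(I_{t+1})+D_t$. Multiply by $\beta^{t-N}$ and sum over $t\ge N$. The terms in $V^*$ telescope, leaving
\[
\sum_{t\ge0}\beta^tc(X_{t+N},U_{t+N})\ge V^*(I_N)+\sum_{t\ge0}\beta^tD_{t+N},
\]
with equality for a greedy policy. Conditioning on $I_N=I$ and using \eqref{bias}, we get
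\[
J(I,\gamma)\ge V^*(I)-KR(I,\gamma),\qquad J(I,\gamma^N)\le V^*(I)+KR(I,\gamma^N).
\]
Subtracting gives \eqref{cond}.

Let $\epsilon>0$. Every history from time $N$ on contains $I_N$, so a single policy $\gamma$ can be chosen with $J(I,\gamma)\le J^*(I)+\epsilon$ for all $I$. Average \eqref{cond} over $I_N$, and note that $E[R(I_N,\gamma')]\le\sum_t\beta^tL_t$ for every policy $\gamma'$. Letting $\epsilon\to0$ gives \eqref{loss}.
\end{proof}

\end{document}
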